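\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\envy}{\operatorname{envy}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Envy in Optimal Equitable Allocations\\ with Normalised Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhaskar, Misra, Sethia and Vaish showed that under binary valuations, a single allocation maximizes every $p$-mean welfare among the allocations that are equitable up to one good (EQ1). Their allocation hands all surplus goods to one agent, and can create unbounded envy. We ask how far the envy can be reduced while keeping EQ1, keeping this optimal welfare, and allocating every good.

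For normalised binary additive valuations with $n$ agents of at most $r$ types, we show that the worst-case answer is $\Theta(\min\{\sqrt r,\,n^{3/7}\})$ goods. We construct instances in which every optimal EQ1 allocation has this much envy, and we prove that every instance has an optimal EQ1 allocation that meets the bound. In terms of the rank $k$ of the valuation matrix alone, the answer is $\Theta(k)$. For binary submodular valuations, the envy is unbounded already with three agents of two types.
\end{abstract}

\section{Introduction}

An equitable allocation holds every agent to the level of the worst-off agent. This costs welfare. If all goods must be handed out, it has a second cost: the goods withheld from one agent end up in the bundles of others, where they cause envy. We study how large the second cost is when the first is as small as possible.

Consider $n$ agents and a set $M$ of indivisible goods. Under \emph{binary additive} valuations, agent $i$ values the goods in a set $S_i\subseteq M$, and its value for a bundle $X$ is $v_i(X)=|X\cap S_i|$. The instance is \emph{normalised} if all the sets $S_i$ have the same size $W$. Agents with the same set are of the same \emph{type}. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of all of $M$, and we write
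\[
\gap(A)=\max_{i,j}\bigl(v_j(A_j)-v_i(A_i)\bigr),\qquad
\envy(A)=\max_{i,j}\bigl(v_i(A_j)-v_i(A_i)\bigr).
\]
In this setting, $A$ is \emph{equitable up to one good} (EQ1) exactly when $\gap(A)\le1$, and \emph{envy-free up to $c$ goods} (EF$c$) exactly when $\envy(A)\le c$.

\citet{BMSV} bounded the welfare lost by imposing EQ1, which they call the \emph{price of equity}, in terms of the number of types and the rank of the valuation matrix. Their analysis rests on a structural theorem. Let $\ell$ be the largest value that all agents can receive simultaneously. Take an allocation of maximum Nash welfare, cut every bundle down to value at most $\ell+1$, and give the removed goods to a worst-off agent. The resulting \emph{truncated allocation} maximizes the $p$-mean welfare among EQ1 allocations for all $p$ at once. We call an EQ1 allocation \emph{optimal} if it has the same multiset of values.

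The truncated allocation can be far from envy-free. Suppose that three agents value the same $W=3\ell$ goods, and a fourth agent values $W$ other goods. The fourth agent keeps $\ell+1$ of its goods and sees the other $2\ell-1$ in a single bundle. Here it suffices to spread the surplus evenly. One may therefore hope to strengthen the structural theorem, so that its allocation is also EF$c$ for a constant $c$. We show that this is impossible, and find the order of the best $c$.

\subsection*{Our Contributions and Techniques}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Valuations} & \textbf{Parameter} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
Binary additive & $n$ agents & $\Omega(n^{3/7})$ & $O(n^{3/7})$\\
Binary additive & $r$ agent types & $\Omega(\sqrt r)$ & $O(\sqrt r)$\\
Binary additive & rank $k$ & $k/4-3/2$ & $2k+4$\\
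\hline
Binary submodular & $n=3$, $r=2$ & \multicolumn{2}{c|}{unbounded}\\
\hline
\end{tabular}
\caption{The least envy of an optimal EQ1 allocation, in the worst case over normalised instances.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our bounds. The main result is a lower bound, which persists if equitability and welfare are relaxed slightly.

\begin{restatable}[\textbf{Envy lower bound}]{theorem}{lowerthm}
\label{thm:lower}
There is a constant $\eta>0$ such that for all $n,r\ge1$, some normalised binary additive instance with $n$ agents and at most $r$ types satisfies
\[
\envy(A)+\gap(A)+\Bigl(\ell-\min_i v_i(A_i)\Bigr)\ \ge\ \eta\min\{\sqrt r,\,n^{3/7}\}-1
\]
for every allocation $A$. In particular, every optimal EQ1 allocation of this instance has envy at least $\eta\min\{\sqrt r,\,n^{3/7}\}-2$.
\end{restatable}

The exponent arises as follows. Most agents in the construction are identical and poor. To force envy $c$, we add about $c^2$ \emph{testers}, whose valuations form a set system of discrepancy about $c$ on the goods of the poor agents. Each tester also values a block of surplus goods. The discrepancy turns into envy provided that the poor agents must take all but a $1/c$ fraction of each block. So at most $n/c$ other agents may draw freely from a block, and we need $q\approx c^3/n$ blocks. To stop testers from holding the goods of other blocks, we add a \emph{guard} for each pair of blocks. The guards themselves can draw from every block. This gives the constraint $q^2\lesssim n/c$, that is, $c^7\lesssim n^3$.

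It is natural to try to guard the guards as well. Our second result shows that no construction does better.

\begin{restatable}[\textbf{Envy upper bound}]{theorem}{upperthm}
\label{thm:upper}
Let $B$ be an optimal EQ1 allocation of a normalised binary additive instance with $n$ agents and $r$ types. There is an allocation $A$ with $v_j(A_j)=v_j(B_j)$ for every agent $j$ and $\envy(A)=O(\min\{\sqrt r,\,n^{3/7}\})$.
\end{restatable}

Thus, on every such instance, adding an envy constraint of this order leaves the price of equity unchanged for all $p$. The proof has three steps. First, we spread the surplus fractionally over the poor agents, according to the stationary distribution of a Markov chain. Second, we show that the remaining agents can absorb a constant times an $\eps$ fraction of the surplus valued by each agent, with only $O((\eps n)^{3/2})$ exceptional agents. This step is the converse of the guard construction. Third, we round the fractional allocation while preserving each agent's own value exactly. The slack from the second step pays for the rounding errors of all but about $n^{6/7}$ agents.

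For the utilitarian price of equity, \citet{BMSV} can replace the number of types by the rank. For envy, the two parameters behave differently.

\begin{restatable}[\textbf{Rank bounds}]{theorem}{rankthm}
\label{thm:rank}
Every normalised binary additive instance of rank $k$ has an optimal EQ1 allocation with envy at most $2k+4$, and one can be found in polynomial time. For every $k$, there is such an instance of rank at most $k$ in which every EQ1 allocation has envy at least $k/4-3/2$.
\end{restatable}

\subsection*{Related Work}

\citet{FSVX} studied EQ1 together with EF1 and Pareto optimality, and showed how to decide whether the three are compatible in a binary additive instance. \citet{SCD} showed that EQ1 costs no egalitarian welfare for additive goods. Apart from \citet{BMSV}, the closest work is that of \citet{HPXZ}. For normalised binary additive valuations, they show that an allocation that is both EF1 and EQ1 exists for up to seven agents and for laminar sets $S_i$, and they give a counterexample with 113 agents. Their counterexample yields a lower bound of $2$ for our problem. We know of no published lower bound for it that grows with $n$. Their algorithm, like our upper bound, starts from an optimal profile of values and then places the surplus.

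\citet{MS} used multicolour discrepancy \citep{DS} to bound envy among groups of agents, and stronger lower bounds were found by \citet{CLS}, \citet{MM} and \citet{Dup}. Our testers follow this line of work in encoding a set system by pairs of complementary valuations. The additional difficulty here is that each tester has a bundle of its own, which it can use to absorb goods. Our rounding step relies on the recent proof of the Koml\'os conjecture by \citet{GFL}, in the form given by \citet{KL}.

\section{Preliminaries}

\paragraph{Problem instance.} The set of agents is $N=\{1,\dots,n\}$. Unless stated otherwise, valuations are binary additive and normalised, with $W\ge1$. The \emph{rank} of an instance is the rank of the matrix $(v_i(\{g\}))_{i,g}$. All constants hidden in asymptotic notation are absolute, and we do not optimize them.

\paragraph{Allocations.} For a vector $w$ and a set $X$ of its coordinates, let $w(X)=\sum_{g\in X}w_g$. A \emph{fractional allocation} $x$ consists of vectors $x_j\in[0,1]^M$ with $\sum_{j\in N}x_{jg}=1$ for every good $g$. We set $v_i(x_j)=x_j(S_i)$. In an integral allocation, a good is \emph{wasted} if its holder does not value it.

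\paragraph{Welfare measures.} The $p$-mean welfare of $A$ is $(\frac1n\sum_i v_i(A_i)^p)^{1/p}$. The cases $p=1$, $p\to0$ and $p\to-\infty$ correspond to utilitarian, Nash and egalitarian welfare. The maximum egalitarian welfare is $\ell=\max_A\min_i v_i(A_i)$.

\begin{proposition}[\citealp{BMSV}, Theorem 1 and Section 3.2]
\label{prop:truncated}
The truncated allocation is EQ1, has minimum value $\ell$, and maximizes the $p$-mean welfare among EQ1 allocations for every $p$.
\end{proposition}

The multiset of values in an EQ1 allocation is determined by their sum. Hence the optimal EQ1 allocations are exactly the EQ1 allocations of maximum utilitarian welfare, and each has minimum value $\ell$.

\subsection{Some tools from discrepancy theory}

\begin{proposition}[\citealp{DS}; see \citealp{MS}, Lemma 2.7]
\label{prop:multicolour}
Given $r$ subsets of a finite set and an integer $a\ge1$, the set can be partitioned into $a$ parts so that each part contains $|S|/a\pm O(\sqrt r)$ elements of each given subset $S$.
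\end{proposition}

The next proposition is a version of the Koml\'os bound in which rows of small norm are discounted. We derive it from a lemma of \citet{KL} in the appendix.

\begin{restatable}{proposition}{balancing}
\label{prop:balancing}
Let $u_1,\dots,u_a\in\mathbb R^D$ be nonzero vectors and let $\Lambda\ge1$. Suppose that for every coordinate $e$,
\[
\sum_{i=1}^a u_{ie}^2\exp\Bigl(-\frac1{8\|u_i\|_2^2}\Bigr)\le\Lambda .
\]
Then there is $\chi\in\{-1,1\}^D$ with $|\ip{u_i}{\chi}|=O(\sqrt\Lambda)$ for all $i$.
\end{restatable}

\section{Lower Bounds on Envy for Binary Additive Valuations}

We need a set system whose \emph{average} discrepancy is large, since the surplus can be placed so as to hide a few large deviations. The following lemma is a discrete form of the embedding theorem of \citet{Kas}.

\begin{lemma}
\label{lem:matrix}
Let $d$ be a positive multiple of $4$, and let $J=1100d$. There are vectors $H_1,\dots,H_J\in\{-1,1\}^d$, each with coordinate sum zero, such that every $z\in\mathbb Z_{\ge0}^d$ with $d/4\le\|z\|_1\le3d/4$ satisfies
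\[
\frac1J\sum_{a=1}^J|\ip{H_a}{z}|\ \ge\ \frac{\sqrt d}{1536}.
\]
\end{lemma}

\begin{proof}
Generate a vector $H$ by choosing a uniformly random perfect matching of the coordinates, and giving the two coordinates of each pair opposite signs independently at random.

Fix $z$, and note that at least $d/4$ of its coordinates are zero. Let $Y$ be the sum of the entries of $z$ that are matched to a zero entry. Then $\mathbb E Y\ge\|z\|_1/4$ and $Y\le\|z\|_1$. So with probability at least $1/8$, we have $Y\ge\|z\|_1/8\ge d/32$. Given the matching, $\ip Hz$ is a sum of independently signed terms. Its variance $V$ is at least $Y$ because $z$ is integral, and its fourth moment is at most $3V^2$. By the Paley--Zygmund inequality, $\ip Hz^2\ge V/2$ with probability at least $1/12$. Hence $|\ip Hz|\ge\sqrt d/8$ with probability at least $1/96$.

Now take $J$ independent copies of $H$. By the Chernoff bound, the probability that fewer than $J/192$ of them satisfy this inequality is at most $e^{-J/768}<4^{-d}$. There are at most $\binom{2d}{d}\le4^d$ vectors $z$, so some choice works for all of them.
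\end{proof}

\lowerthm*

\begin{proof}
Let $q$ be the largest positive even integer such that
\begin{equation}
\label{eq:q}
2202\,q^3\le r\qquad\text{and}\qquad q^{7/2}\le10^{-8}n .
\end{equation}
If there is none, then $\min\{\sqrt r,n^{3/7}\}$ is bounded by a constant, and the statement is trivial for small $\eta$. Otherwise $q^{3/2}=\Omega(\min\{\sqrt r,n^{3/7}\})$. Let $d=q^3$, take $H_1,\dots,H_J$ from Lemma~\ref{lem:matrix}, and divide the indices $1,\dots,J$ into $q$ \emph{clusters} of $1100q^2$ indices each.

\medskip\noindent\textbf{Goods:} There are $d$ groups $Q_1,\dots,Q_d$ of $\lceil n/2\rceil$ goods each. Let $Q$ be their union and let $W=|Q|$. There are also $q$ \emph{blocks} $G_1,\dots,G_q$ of $W/2$ further goods each.

\medskip\noindent\textbf{Agents:}
\begin{enumerate}
\item Each index $a$ in cluster $u$ has two \emph{testers}. Both value the block $G_u$. One also values the groups $Q_e$ with $H_{ae}=1$, and the other values the groups with $H_{ae}=-1$.
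\item Each pair $\{u,u'\}$ of distinct clusters has one \emph{guard}, who values $G_u\cup G_{u'}$.
\item The remaining $n_0=n-2J-\binom q2$ agents are \emph{poor}, and value $Q$.
\end{enumerate}

Every agent values exactly $W$ goods. There are at most $2201q^3$ testers and guards. By \eqref{eq:q}, there are at most $r$ types, $n_0\ge0.9n$, and
\[
d/2\ \le\ W/n\ \le\ W/n_0\ \le\ 0.6\,d .
\]
The poor agents share $Q$, so $\ell\le\lfloor W/n_0\rfloor$. To reach this value, the testers and guards need at most $0.06nd\le W/2$ goods in total, so each can be served from a block that it values. Thus $\ell=\lfloor W/n_0\rfloor$.

Fix an allocation $A$. Let $\lambda=\min_i v_i(A_i)$ and $\Delta=\envy(A)+\gap(A)$, so that
\begin{equation}
\label{eq:cap}
v_i(A_j)\le\lambda+\Delta\qquad\text{for all agents }i,j .
\end{equation}
We may assume that $\Delta\le d/8$, since otherwise we are done. Then $\lambda+\Delta\le3d/4$. Some bundle contains at least $W/n\ge d/2$ goods of $Q$, so \eqref{eq:cap} also gives $\lambda\ge d/4$. Let $\sigma=W-n_0\lambda$. The testers and guards together hold at most $\sigma$ goods of $Q$.

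We first bound the number $h_u$ of goods in $G_u$ that are held by testers and guards. By \eqref{eq:cap}, no bundle contains more than $d$ goods of $G_u$. The guards and the testers of cluster $u$ number at most $2201q^2$, so they hold at most $2201q^5$ such goods. Next, let $j$ be a tester of a cluster $u'\ne u$. Applying \eqref{eq:cap} to the guard of $\{u,u'\}$, we get
\[
|A_j\cap G_u|+|A_j\cap G_{u'}|\ \le\ v_j(A_j)+\Delta\ \le\ |A_j\cap G_{u'}|+|A_j\cap Q|+\Delta .
\]
Hence $|A_j\cap G_u|\le|A_j\cap Q|+\Delta$. There are at most $2J\le n_0$ such testers, and therefore
\begin{equation}
\label{eq:held}
h_u\le2201q^5+\sigma+n_0\Delta .
\end{equation}

Now let $j$ be a poor agent, and let $z_j=(|A_j\cap Q_e|)_{e=1}^d$. We have $d/4\le\lambda\le\|z_j\|_1\le3d/4$, so Lemma~\ref{lem:matrix} applies to $z_j$. For an index $a$ in cluster $u$, one of its two testers values $A_j$ at
\[
\tfrac12\|z_j\|_1+\tfrac12|\ip{H_a}{z_j}|+|A_j\cap G_u| .
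\]
By \eqref{eq:cap}, it follows that $|\ip{H_a}{z_j}|\le\lambda+2\Delta-2|A_j\cap G_u|$. The poor agents hold $W/2-h_u$ goods of $G_u$. Summing over them and using \eqref{eq:held},
\[
\sum_{j\text{ poor}}|\ip{H_a}{z_j}|\ \le\ n_0\lambda+2n_0\Delta-W+2h_u\ \le\ \sigma+4n_0\Delta+4402q^5 .
\]
We average over $a$, apply Lemma~\ref{lem:matrix}, and divide by $n_0$ to obtain
\[
\frac{q^{3/2}}{1536}\ \le\ \frac{\sigma}{n_0}+4\Delta+\frac{4402q^5}{n_0}.
\]
By \eqref{eq:q}, the last term is at most $q^{3/2}/3072$. Also, $\sigma/n_0<\ell+1-\lambda$. Hence $4\Delta+(\ell-\lambda)\ge q^{3/2}/3072-1$, which gives the stated inequality. An optimal EQ1 allocation has $\lambda=\ell$ and gap at most $1$, which gives the last assertion.
\end{proof}

The bound also holds if we only ask for optimality under one welfare measure. Indeed, $\ell\ge1$ in this instance, and an EQ1 allocation with minimum value below $\ell$ has $p$-mean welfare below $\ell$ for every $p\le1$.

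\section{Upper Bounds on Envy for Binary Additive Valuations}

We first construct a fractional allocation in which most envy constraints have slack, and then round it.

\subsection{Distributing the surplus fractionally}

Fix an optimal EQ1 allocation $B$, and let $t=\ell+1$. Let $C_j=B_j\cap S_j$ and $b_j=|C_j|\in\{\ell,t\}$. Let $L$ be the set of wasted goods, and let $L_i=L\cap S_i$.

Draw an arc from agent $i$ to agent $j$ if $S_i\cap C_j\ne\emptyset$. Call an agent \emph{poor} if it is reachable, by a path of length zero or more, from an agent of value $\ell$. Call the other agents \emph{rich}. Let $P\neq\emptyset$ and $R$ be the sets of poor and rich agents, and let $Q=\bigcup_{j\in P}C_j$. Every rich agent has value $t$. Versions of the following observation appear in \citet[Section 5.2]{BMSV} and \citet[Lemma 2]{HPXZ}.

\begin{claim}
\label{claim:closed}
Every poor agent $j$ has $S_j\subseteq Q$. Consequently, $W\le nt$.
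\end{claim}

\begin{proof}
Suppose that $j$ values a good $g\in L$. Take a simple path to $j$ from an agent of value $\ell$. Give $g$ to $j$, and let each earlier agent on the path take a good that it values from the set $C_i$ of its successor $i$. The first agent now has value $t$, and no other value changes. This contradicts the optimality of $B$. So each good of $S_j$ lies in some $C_i$, and $i$ is poor by definition. Finally, $W\le|Q|\le nt$.
\end{proof}

\begin{lemma}
\label{lem:stationary}
There are a probability vector $\pi$ on $P$ and a fractional division $(x_j)_{j\in P}$ of $Q$ such that each $x_j$ is supported on $S_j$, has $v_j(x_j)=b_j$, and satisfies $x_{jg}\ge\pi_j$ for all $g\in S_j$.
\end{lemma}

\begin{proof}
By Claim~\ref{claim:closed}, the matrix $(|S_i\cap C_j|/W)_{i,j\in P}$ is row-stochastic. Let $\pi$ be a stationary distribution, so that $\sum_{i\in P}\pi_i|S_i\cap C_j|=\pi_jW$. For $j\in P$ and $g\in Q$, set
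\[
x_{jg}=\pi_j\,\mathbf 1[g\in S_j]+\Bigl(1-\sum_{i\in P:\,g\in S_i}\pi_i\Bigr)\mathbf 1[g\in C_j].
\]
Both terms are nonnegative, and each good of $Q$ is fully divided. Moreover, $v_j(x_j)=\pi_jW+b_j-\sum_{i\in P}\pi_i|S_i\cap C_j|=b_j$.
\end{proof}

We will give the surplus to the poor agents in the proportions $\pi$, after the rich agents have taken a part of it. A \emph{plan} is a family $y=(y_j)_{j\in R}$ of vectors in $\mathbb R_{\ge0}^L$ such that
\begin{enumerate}
\item[(P1)] $y_j(L_i)\le y_j(L_j)\le t$ for all $j\in R$ and $i\in N$, and
\item[(P2)] $\sum_{j\in R}y_{jg}\le1$ for all $g\in L$.
\end{enumerate}
The \emph{coverage} of agent $i$ is $f_i(y)=\sum_{j\in R}y_j(L_i)/|L_i|$, with $f_i(y)=1$ if $L_i$ is empty. The plans form a compact convex set containing $0$, and each $f_i$ is an affine map from this set to $[0,1]$.

\begin{lemma}
\label{lem:fractional}
For every plan $y$, there is a fractional allocation $x$ such that for all agents $i$ and $j$,
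\[
v_j(x_j)=b_j\qquad\text{and}\qquad v_i(x_j)\le b_j-\frac{f_i(y)}8\,x_j(S_i\triangle S_j).
\]
\end{lemma}

\begin{proof}
Write $f_i=f_i(y)$, and divide $Q$ as in Lemma~\ref{lem:stationary}. For a rich agent $j$, set
\[
x_{jg}=\begin{cases}
y_{jg}/2&\text{if }g\in L_j,\\
y_{jg}/4&\text{if }g\in L\setminus L_j,\\
1-y_j(L_j)/(2t)&\text{if }g\in C_j,
\end{cases}
\]
and $x_{jg}=0$ otherwise. Since $|C_j|=t$, we have $v_j(x_j)=t=b_j$. For $g\notin Q$, let $F_g=\sum_{j\in R}x_{jg}\le1$, and give each poor agent $j$ the share $\pi_j(1-F_g)$ of $g$. By Claim~\ref{claim:closed}, this does not change $v_j(x_j)$. We claim that for all $i$ and $j$,
\begin{equation}
\label{eq:slack}
x_j(S_i\setminus S_j)\le(1-f_i/4)\,x_j(S_j\setminus S_i).
\end{equation}

If $j$ is rich, then (P1) gives $x_j(S_i\setminus S_j)=\frac14y_j(L_i\setminus L_j)\le\frac14y_j(L_j\setminus L_i)\le\frac12x_j(S_j\setminus S_i)$.

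Suppose that $j$ is poor. We have $F(L_i)\ge f_i|L_i|/4$, and $F_g\ge1/2$ for every $g\notin Q\cup L$. Hence $F(S_i\setminus Q)\ge f_i|S_i\setminus Q|/4$, and
\[
x_j(S_i\setminus S_j)=\pi_j\sum_{g\in S_i\setminus Q}(1-F_g)\le(1-f_i/4)\,\pi_j\,|S_i\setminus S_j| .
\]
By normalisation and Lemma~\ref{lem:stationary}, $\pi_j|S_i\setminus S_j|=\pi_j|S_j\setminus S_i|\le x_j(S_j\setminus S_i)$. This proves \eqref{eq:slack}.

By \eqref{eq:slack}, $v_j(x_j)-v_i(x_j)\ge\frac{f_i}4x_j(S_j\setminus S_i)\ge\frac{f_i}8x_j(S_i\triangle S_j)$, as required.
\end{proof}

\subsection{A plan that covers most agents}

The next lemma determines the exponent $3/7$. Its proof considers two cases. If the sets $L_j$ differ substantially from one another, the rich agents can take a share of every wasted good. If they do not, then few pairs of goods are valued by a common agent. A rich agent can then combine a good that it values with many goods that nobody values together with it.

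\begin{lemma}
\label{lem:cover}
For every $\eps\ge1/n$, there is a plan in which at most $4(\eps n)^{3/2}$ agents have coverage less than $\eps/5$.
\end{lemma}

\begin{proof}
We may assume that $\eps\le1$. Only the agents with $L_j\ne\emptyset$ matter, and all of them are rich. Number them $1,\dots,n'$ so that $|L_1|\ge\dots\ge|L_{n'}|$, where we may assume $n'\ge1$. All other rich agents receive $y_j=0$. Define
\[
m_1=|L_1|,\qquad m_j=\min_{i<j}|L_j\setminus L_i|\quad\text{for }2\le j\le n'.
\]

\noindent\textbf{Case I: $\sum_j m_j\ge\eps nW$.} Let $y_{jg}=1/n$ for $g\in L_j$, and $y_{jg}=m_j/(nW)\le1/n$ for $g\in L\setminus L_j$. Then (P2) holds, and $y_j(L_j)\le W/n\le t$. For (P1), it remains to check that $y_j(L_i\setminus L_j)\le y_j(L_j\setminus L_i)$. If $i<j$, the left side is at most $m_j/n$ and the right side is at least $m_j/n$. For any other agent $i$ we have $|L_i\setminus L_j|\le|L_j\setminus L_i|$, and the inequality again follows. Every $g\in L$ has $\sum_jy_{jg}\ge\sum_jm_j/(nW)\ge\eps$, so every agent has coverage at least $\eps$.

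\medskip\noindent\textbf{Case II: $\sum_j m_j<\eps nW$.} Call an ordered pair $(g,h)\in L\times L$ \emph{linked} if some $L_j$ contains both goods; we allow $g=h$. Charge each linked pair to the first such $j$. If $j\ge2$ and $i$ attains the minimum in $m_j$, then one of the two goods lies in $L_j\setminus L_i$. So at most $2m_jW$ pairs are charged to $j$, and this holds for $j=1$ too. Since $W\le nt$,
\begin{equation}
\label{eq:linked}
\text{the number of linked pairs is at most }2\eps n^3t^2 .
\end{equation}

For $g\in\bigcup_jL_j$, let $a_g\in\mathbb R^L$ have entry $1$ at $g$, entry $1/(nt)$ at every good not linked to $g$, and entry $0$ elsewhere. If $g\in L_i$, then $a_g(L_i)=1$. If $g\notin L_i$, then $a_g(L_i)\le W/(nt)\le1$.

For each $\gamma\in[0,1]^{n'}$ we define a plan $y(\gamma)$ by
\[
\rho_g=\sum_{j:\,g\in L_j}\frac{\gamma_j}{|L_j|},\qquad
\alpha_{jg}=\frac{\gamma_j}{|L_j|}\cdot\frac{t}{\max\{1,t\rho_g\}}\quad(g\in L_j),\qquad
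y_j=\frac12\sum_{g\in L_j}\alpha_{jg}\,a_g .
\]
Note that $\sum_g\alpha_{jg}\le t$ and $\sum_j\alpha_{jg}=\min\{1,t\rho_g\}$. Condition (P1) follows from the properties of $a_g$. Condition (P2) holds because $\sum_jy_{jh}\le\frac12(1+\frac{nt}{nt})=1$. Write $f_i(\gamma)$ for the coverage of $i$ in this plan, and let $\Gamma=\sum_j\gamma_j=\rho(L)$. We claim that
\begin{equation}
\label{eq:average}
\Gamma\ge4(\eps n)^{3/2}\quad\Longrightarrow\quad\sum_{i=1}^{n'}\gamma_if_i(\gamma)\ge\eps\Gamma/4 .
\end{equation}
To see this, expand the sum as
\[
\sum_i\gamma_if_i(\gamma)=\sum_{h\in L}\rho_h\sum_jy_{jh}
=\frac12\sum_{g\in L}\rho_g\min\{1,t\rho_g\}+\frac1{2nt}\sum_{(g,h)\text{ not linked}}\min\{1,t\rho_g\}\,\rho_h .
\]
If the goods with $t\rho_g\ge\eps$ carry at least half of $\Gamma$, the first term is at least $\eps\Gamma/4$. Otherwise, restrict the second term to pairs with $t\rho_g<\eps$ and $t\rho_h<\eps$. By \eqref{eq:linked}, this term is at least
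\[
\frac1{2n}\Bigl(\frac{\Gamma^2}4-2\eps n^3t^2\cdot\frac{\eps^2}{t^2}\Bigr)\ \ge\ \frac{\Gamma^2}{16n}\ \ge\ \frac{\eps\Gamma}4 .
\]
Here we used $\Gamma^2\ge16(\eps n)^3$ and $\eps n\ge1$. This proves \eqref{eq:average}.

The functions $f_i(\gamma)$ are continuous. By Brouwer's theorem, the map
\[
\gamma\mapsto\Bigl(\min\bigl\{1,\max\{0,\gamma_i+\eps/5-f_i(\gamma)\}\bigr\}\Bigr)_{i=1}^{n'}
\]
has a fixed point $\gamma$. At this point, $\gamma_i>0$ implies $f_i(\gamma)\le\eps/5$. Thus $\sum_i\gamma_if_i(\gamma)\le\eps\Gamma/5$, and \eqref{eq:average} forces $\Gamma<4(\eps n)^{3/2}$. Also, $f_i(\gamma)<\eps/5$ implies $\gamma_i=1$, so at most $\Gamma$ agents have coverage less than $\eps/5$.
\end{proof}

\subsection{Rounding while preserving the agents' values}
\label{sec:rounding}

Let $x$ be a fractional allocation in which each $v_j(x_j)$ is an integer. We represent $x$ as a weighted bipartite graph. One side has two \emph{agent nodes} $j^+$ and $j^-$ for each agent $j$. The other side has the goods and one extra node. The edge $(j,g)$ has weight $x_{jg}$, and it joins $g$ to $j^+$ if $g\in S_j$ and to $j^-$ otherwise. We also join $j^-$ to the extra node, with the weight in $[0,1)$ that makes the weighted degree of $j^-$ an integer. The two sides have the same total weight, so all weighted degrees are now integers.

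Let $\Pi$ be the polytope of edge weightings in $[0,1]$ with these degrees, and regard $x$ as a point of $\Pi$. The vertices of $\Pi$ are integral by total unimodularity. Each integral point of $\Pi$ gives an allocation $A$ with $v_j(A_j)=v_j(x_j)$ for all $j$.

We round $x$ one binary digit at a time, as in \citet{LSV}. To preserve the degrees we move along cycles, using a variant of the short cycle decomposition of \citet{Chu}.

\begin{lemma}
\label{lem:rounding}
Let $x$ be a fractional allocation among $n$ agents in which each $v_j(x_j)$ is an integer. Let $c\ge n^{1/3}$ and $\eps_1,\dots,\eps_n\in[0,1]$ satisfy $\sum_i(1+c\eps_i)^{-4}\le c^2$. Then there is an allocation $A$ such that for all $i$ and $j$,
\[
v_j(A_j)=v_j(x_j)\qquad\text{and}\qquad v_i(A_j)\le v_i(x_j)+\eps_i\,x_j(S_i\triangle S_j)+O(c).
\]
\end{lemma}

\begin{proof}
For each pair $(i,j)$, consider the edge set $\{(j,g):g\in S_i\setminus S_j\}$ at $j^-$ and the edge set $\{(j,g):g\in S_j\setminus S_i\}$ at $j^+$. We call these sets \emph{tests of agent $i$}, and give such a test $U$ the tolerance $\beta_U=c+\eps_ix(U)$. We will find an integral $w\in\Pi$ with
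\begin{equation}
\label{eq:invariant}
|w(U)-x(U)|\le K\beta_U\qquad\text{for every test }U,
\end{equation}
where $K\ge1$ is an absolute constant chosen below. The corresponding allocation satisfies $v_i(A_j)\le v_i(x_j)+K\eps_ix_j(S_i\triangle S_j)+2Kc$. The hypotheses remain true when $c$ and $\eps_i$ are replaced by $Kc$ and $\eps_i/K$, and this replacement gives the lemma.

Write $x$ as a convex combination of integral points of $\Pi$, and perturb the coefficients to dyadic rationals. This gives $w\in\Pi$ with $\|w-x\|_1\le1$, whose entries are multiples of $2^{-s}$ for some $s$. We show how to reduce $s\ge1$ by one while maintaining \eqref{eq:invariant}. Call an edge \emph{odd} if its weight is an odd multiple of $2^{-s}$. Every node meets an even number of odd edges.

\medskip\noindent\textbf{Step 1: Decomposing the odd edges.} Let $\kappa=\lceil2c\rceil\le3c$. We partition the odd edges into closed trails and mark some of the edges. Each trail will have at most $12$ marked edges, and each agent node will meet at most $\kappa$ unmarked odd edges.

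Call an agent node \emph{heavy} if it meets more than $\kappa$ of the odd edges that remain. While a heavy node exists, pair up the remaining edges at each node that is not heavy. Following these pairs extends the edges at heavy nodes to edge-disjoint trails, whose ends are heavy and whose inner nodes are not. These trails form a multigraph on at most $2n$ heavy nodes, with minimum degree at least $\kappa+1$. This multigraph has a cycle of length at most $6$, counting loops and parallel pairs as cycles. Otherwise, more than $\kappa^3\ge8n$ nodes would lie within distance $3$ of any node. Remove the closed trail corresponding to this cycle, and mark its edges at the currently heavy nodes. There are at most $12$ of these.

When no heavy node is left, split the remaining edges into closed trails without marks. An edge is left unmarked only after its agent node has ceased to be heavy, so both properties hold.

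\medskip\noindent\textbf{Step 2: Choosing signs.} Each closed trail $\tau$ has even length. Let $D_\tau$ be a vector with entries alternating between $1$ and $-1$ along $\tau$, and $0$ elsewhere. For any signs $\chi_\tau$, the point $w+2^{-s}\sum_\tau\chi_\tau D_\tau$ lies in $\Pi$, and its entries are multiples of $2^{-(s-1)}$.

For a test $U$ of agent $i$, let $U^*$ be its set of marked edges, and define a vector $u_U$ by
\[
u_{U,\tau}=\frac{2^{-s/2}\,D_\tau(U^*)}{\sqrt K\,\beta_U}.
\]
We discard the zero vectors. We have $D_\tau(U^*)^2\le12|\tau\cap U|$, and $U$ contains at most $2^sw(U)$ odd edges. If $\eps_i>0$, then \eqref{eq:invariant} gives
\[
\|u_U\|_2^2\le\frac{12\,w(U)}{K\beta_U^2}\le12\Bigl(\frac{x(U)}{\beta_U^2}+\frac1{\beta_U}\Bigr)\le12\Bigl(\frac1{4c\eps_i}+\frac1c\Bigr)\le\frac{15}{c\eps_i}.
\]
Hence $\exp(-1/(8\|u_U\|_2^2))\le e^{-c\eps_i/120}=O((1+c\eps_i)^{-4})$, and this bound is trivial if $\eps_i=0$. A trail has marked edges at no more than $12$ agent nodes, each agent node carries one test of each agent, and $u_{U,\tau}^2\le144/c^2$. So for every trail $\tau$,
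\[
\sum_Uu_{U,\tau}^2\exp\Bigl(-\frac1{8\|u_U\|_2^2}\Bigr)=O\Bigl(\frac1{c^2}\sum_i(1+c\eps_i)^{-4}\Bigr)=O(1).
\]
Proposition~\ref{prop:balancing} now gives signs with $|\ip{u_U}{\chi}|\le K_0$ for all $U$, where $K_0$ is an absolute constant that does not depend on $K$.

With these signs, the marked edges change $w(U)$ by at most $2^{-s/2}K_0\sqrt K\beta_U$, and the unmarked edges change it by at most $2^{-s}\kappa$. The total error so far is therefore at most
\[
1+\sum_{s\ge1}\bigl(2^{-s/2}K_0\sqrt K\beta_U+2^{-s}\kappa\bigr)\le(4+3K_0\sqrt K)\,\beta_U .
\]
We choose $K$ so that $4+3K_0\sqrt K\le K$. Then \eqref{eq:invariant} is maintained until $s=0$, when $w$ is integral.
\end{proof}

\subsection{Combining the three steps}

\upperthm*

\begin{proof}
Each $b_j$ is $\ell$ or $\ell+1$. So it suffices to find $A$ with $v_j(A_j)=b_j$ in which every $v_i(A_j)$ exceeds $\ell+1$ by at most the stated amount.

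\medskip\noindent\textbf{The bound in $n$.} For $s\ge0$, let $y^{(s)}$ be the plan given by Lemma~\ref{lem:cover} for $\eps=4^sn^{-3/7}$, and let $y$ be the plan $\sum_{s\ge0}2^{-s-1}y^{(s)}$. For each $s$, all but $4\cdot8^sn^{6/7}$ agents have $f_i(y)\ge2^sn^{-3/7}/10$. Set $c=80n^{3/7}$ and $\eps_i=f_i(y)/8$. Then at most $4\cdot8^sn^{6/7}$ agents have $c\eps_i<2^s$, and so
\[
\sum_i(1+c\eps_i)^{-4}\le4n^{6/7}+\sum_{s\ge1}4\cdot8^sn^{6/7}\cdot16^{-(s-1)}=68n^{6/7}\le c^2 .
\]
Lemma~\ref{lem:fractional} gives a fractional allocation $x$ with $v_j(x_j)=b_j$ and $v_i(x_j)+\eps_ix_j(S_i\triangle S_j)\le b_j$. By Lemma~\ref{lem:rounding}, there is an allocation $A$ with $v_j(A_j)=b_j$ and $v_i(A_j)\le b_j+O(n^{3/7})$.

\medskip\noindent\textbf{The bound in $r$.} Apply Lemma~\ref{lem:fractional} to the zero plan, so that $v_i(x_j)\le b_j$. Merge the agents of each type $T$ into one agent with the fractional bundle $\sum_{j\in T}x_j$, and let $b_T=\sum_{j\in T}b_j$. Apply Lemma~\ref{lem:rounding} to these $r$ agents, with $c=\sqrt r$ and all $\eps_i=0$. We obtain bundles $A_T$ that are worth exactly $b_T$ to type $T$, and at most $b_T+O(\sqrt r)$ to every type.

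Divide each $A_T$ among the agents of $T$ using Proposition~\ref{prop:multicolour}. Each part is worth at most $\ell+1+O(\sqrt r)$ to every agent, and is worth $b_j\pm O(\sqrt r)$ to its owner $j$. Within each type, move valued goods from the agents above $b_j$ to those below $b_j$, until every agent $j$ has value exactly $b_j$. Each bundle gains $O(\sqrt r)$ goods, which completes the proof.
\end{proof}

\section{Envy Bounds in Terms of the Rank}

\rankthm*

\begin{proof}
For the upper bound, we use iterated rounding in the manner of \citet{BF}. Let $x$ be the fractional allocation given by Lemma~\ref{lem:fractional} for the zero plan, and let $\Pi$ be as in Section~\ref{sec:rounding}. We maintain a set $X$ of agents, initially $N$. For each $j\in X$, we add to $\Pi$ the constraints $v_i(w_j)=v_i(x_j)$ for all $i$. These amount to $k$ linear equations for each $j\in X$.

Take a vertex $w$ of the current polytope, and fix its integral coordinates permanently. If $w$ is integral, stop. Otherwise, let $(V',E')$ be the graph formed by the fractional edges. Its minimum degree is at least $2$. Since $w$ is a vertex and the degree equations of a bipartite graph are dependent, $|E'|\le|V'|-1+k|X|$. If every $j\in X$ had at least $2k+4$ fractional edges at its two nodes together, we would get the contradiction
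\[
|E'|-|V'|=\sum_{v\in V'}\Bigl(\frac{\deg v}2-1\Bigr)\ge k|X| .
\]
So some $j\in X$ has at most $2k+3$ fractional edges. Remove $j$ from $X$ and repeat.

The final allocation satisfies $v_j(A_j)=b_j$ and $v_i(A_j)\le v_i(x_j)+2k+3\le\ell+2k+4$. An optimal EQ1 allocation can be computed by network flow, and $\pi$ by linear programming. The rounding solves at most $n+1$ further linear programs, so the running time is polynomial.

For the lower bound, we may assume that $k\ge3$. Let $h=\lfloor(k-1)/2\rfloor$ and $s=h\binom{2h}h$. Take $2h$ groups of $s$ goods each. For each choice of $h$ groups, add one agent who values exactly these groups. Also add $2s$ agents who all value the same $W=hs$ further goods. The valuation matrix has $2h+1\le k$ distinct columns, so its rank is at most $k$.

One of the last $2s$ agents has value at most $h/2$, so all values in an EQ1 allocation are at most $h/2+1$. There are $n=2s+\binom{2h}h$ agents, and $n(h-1)<2hs$. Hence some bundle contains $h$ goods from the groups, and some agent values all $h$ of them. The envy is thus at least $h/2-1\ge k/4-3/2$.
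\end{proof}

\section{Some Concluding Remarks on Submodular Valuations}

\citet{BMSV} prove Proposition~\ref{prop:truncated} for all binary submodular valuations. Our upper bounds do not extend to this class. Take $3W$ goods, two agents who additively value the same $W$ of them, and a third agent with $v_3(X)=\min\{|X|,W\}$. This instance is normalised. In an EQ1 allocation the third agent has value at most $W/2+1$, while some bundle has at least $W$ goods. The envy is at least $W/2-1$, with three agents of two types.

Our lower bounds depend on the requirement that every good is allocated. If the wasted goods of an EQ1 allocation may be discarded, then what remains is EF1. The proof of Theorem~\ref{thm:lower} also uses the welfare requirement: a tester can evade the guards by taking goods from $Q$, at the expense of the poor agents.

Two questions remain. Our proof of Theorem~\ref{thm:upper} is existential, and it would be useful to achieve its bound in polynomial time. Also, in terms of $n$, the $\Omega(n^{3/7})$ bound survives a relative loss in egalitarian welfare of a small constant times $n^{-3/7}$. We do not know the largest relative loss for which it survives.

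\section{Appendix}

\subsection{A proof of Proposition~\ref{prop:balancing}}

We use the following lemma.

\begin{lemma}[\citealp{KL}, Lemma 1.4]
\label{lem:KL}
Let $Z$ be a finitely supported random vector in $\mathbb R^D$, and let $z_1,\dots,z_m\in\mathbb R^D$. Suppose that for each $e$, the laws of $Z$ and $Z+6z_e$ have total variation distance at most $1/3$. Then there are signs $\chi_e$ such that $\mathbb EZ+\sum_e\chi_ez_e$ lies in the convex hull of the support of $Z$.
\end{lemma}

As in \citet{SV}, we control the total variation distance through Fisher information.

\balancing*

\begin{proof}
Add the standard basis vectors to the list. The sums in the hypothesis are now at most $2\Lambda$, and the open convex set $\mathcal K=\{y:|\ip{u_i}{y}|<1\text{ for all }i\}$ is bounded. For $|s|<1$, define
\[
\varphi(s)=\frac{\max\{0,|s|-1/2\}^3}{1-|s|}.
\]
This function is even, convex and twice continuously differentiable, and it vanishes on $[-1/2,1/2]$. We extend $e^{-\varphi}$ by zero outside $(-1,1)$. It decays faster than any power of $1-|s|$, so the extension is twice continuously differentiable, and $C_0=\sup\varphi''e^{-\varphi}$ is finite.

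Let $Y$ have the density $F$ on $\mathcal K$ that is proportional to $e^{-V}$, where
\[
V(y)=\tfrac12\|y\|_2^2+\sum_i\varphi(\ip{u_i}{y}).
\]
Extended by zero, $F$ is even, compactly supported and twice continuously differentiable. Since $\int\partial_e^2F=0$,
\begin{equation}
\label{eq:fisher}
\mathbb E\bigl[(\partial_eV(Y))^2\bigr]=\mathbb E\bigl[\partial_e^2V(Y)\bigr]=1+\sum_iu_{ie}^2\,\mathbb E\bigl[\varphi''(\ip{u_i}{Y})\bigr].
\end{equation}

Fix $i$ and let $\sigma=\|u_i\|_2$. Integrating over the hyperplanes orthogonal to $u_i$ shows that $\ip{u_i}{Y}$ has density proportional to $e^{-\varphi(s)}e^{-s^2/(2\sigma^2)}h(s)$, where $h$ is the marginal of the remaining factors. Marginals of log-concave functions are log-concave \citep{Pre}. So $h$ is even and log-concave, and hence nonincreasing on $[0,\infty)$. It follows that
\[
\mathbb E\bigl[\varphi''(\ip{u_i}{Y})\bigr]\le C_0\,\frac{\int_{1/2}^1e^{-s^2/(2\sigma^2)}h(s)\,ds}{\int_0^{1/2}e^{-s^2/(2\sigma^2)}h(s)\,ds}\le C_0\,e^{-1/(8\sigma^2)},
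\]
where the last step compares the integrands at $s+1/2$ and at $s$.

Thus \eqref{eq:fisher} is at most $I=1+2C_0\Lambda$. By the Cauchy--Schwarz inequality, $\int|\partial_eF|=\mathbb E|\partial_eV(Y)|\le\sqrt I$. Let $\theta=2/(3\sqrt I)$. Translating $Y$ by $\theta$ along any coordinate then changes its law by at most $\theta\sqrt I/2=1/3$ in total variation.

Obtain $Z$ by rounding each coordinate of $Y$ to the nearest multiple of $\theta/T$, for a large integer $T$. Then $Z$ has finite support and mean zero. Rounding commutes with the translations above, so the bound of $1/3$ also holds for $Z$. For large $T$, the support of $Z$ lies in $2\mathcal K$. Apply Lemma~\ref{lem:KL} to the standard basis vectors scaled by $\theta/6$. It gives $\chi\in\{-1,1\}^D$ with $(\theta/6)\chi\in2\mathcal K$. Hence $|\ip{u_i}{\chi}|\le12/\theta=18\sqrt I=O(\sqrt\Lambda)$ for all $i$.
\end{proof}

\end{document}
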